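# How Close Can a Blind Detector Come to the Omniscient Likelihood Ratio Test in Compound-Gaussian Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider detection of an i.i.d. random signal with a known steering vector in i.i.d., spatially white, compound-Gaussian noise of fixed dimension $p\ge2$. Suppose that the likelihood ratio test (LRT), which knows the signal and noise distributions, needs $n_*$ samples. We construct a single constant-false-alarm-rate test that knows neither distribution and uses no training data. For every signal distribution and every texture distribution, it needs at most $n_*^{2p/(2p-1)}$ samples, up to logarithmic factors. This exponent cannot be improved, even by a test that knows the noise distribution. For each texture with power-law indices at zero and infinity, we find the exact worst-case exponent over signals and show that the same test attains it. When the signal distribution is known, a variant matches the LRT up to logarithmic factors for every unknown texture.

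## I. Introduction

The LRT is the benchmark for any detector, but it requires the distributions of both the signal and the noise. A central question in robust detection is how much must be lost when they are unavailable.

Halay, Todros and Hero [1] approached this question with the measure-transformed Gaussian quasi LRT (MT-GQLRT), which reweights the data before fitting a Gaussian model. They applied it to a random signal of unknown distribution in spherical noise of unknown distribution. In their non-Gaussian simulations it came closer to the omniscient LRT than competitors such as the detector of [2]. They did not bound the remaining gap or determine whether any test can close it.

Other work answers parts of the question. Distribution-free tests of sphericity control false alarms [4], [5], and those of [4] are locally optimal against elliptical alternatives. For scalar sparse mixtures with a known Gaussian null, the detection boundary [6] is attained adaptively by higher criticism [7], for broad classes of alternatives [8]. Scalar mixtures with a single shift have also been treated under an unknown symmetric null [9] and under a known power-law null [10]. These two papers are the closest antecedents of ours. In scalar location estimation, the known-noise Hellinger benchmark has been matched under log-concavity assumptions [12], [13]. To our knowledge, no previous result compares a blind detector with the LRT uniformly over all signal and texture distributions.

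This paper makes that comparison for compound-Gaussian noise, a standard clutter model [3] that contains every noise distribution simulated in [1]. Let $H$ be the Hellinger distance between the two hypotheses for one sample. The LRT succeeds with $N$ samples when $NH^2$ is large. In fixed dimension $p\ge2$ we prove the following.

1) One test succeeds whenever $NH^2$ exceeds $N^{1/(2p)}$ by a power of $\log N$. No moment or smoothness condition is placed on the signal or the texture.
2) If the texture has power-law indices at zero and infinity, the best exponent in place of $1/(2p)$ is given by formula (6). The same test attains it, and knowing the noise does not improve it.
3) If the signal distribution is known, a power of $\log N$ suffices for every texture.

Thus the polynomial gap to the LRT comes entirely from ignorance of the *signal* distribution.

The test combines reweighting [1], conditioning on the norms as in [9], and multiscale scanning [11]. The converse uses a truncated second moment in the manner of [6]. The main new ingredient is an inequality that bounds $H$ by departures from sphericity on a small family of sets.

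Section II states the problem. Section III develops the test, Section IV gives the exact exponent, and Section V treats a known signal distribution. Examples and conclusions follow in Sections VI and VII. Proofs are collected in the Appendix.

## II. Preliminaries

### A. Problem formulation

Let $\mathbf a\in\mathbb C^p$, $p\ge2$, be a known unit vector. Given $N\ge8$ i.i.d. observations, we test

$$H_0:\ \mathbf X_n=\mathbf W_n,\qquad H_1:\ \mathbf X_n=S_n\mathbf a+\mathbf W_n. \tag{1}$$

The signal $S$ has an arbitrary distribution $\mu$ on $\mathbb C$. The noise is $\mathbf W=\sigma\mathbf Z$, where $\mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I_p)$ and the texture $\sigma>0$ has distribution function $F$. The variables $S,\sigma,\mathbf Z$ are independent. The noise density at radius $r$ is

$$f(r)=\mathrm E\big[(\pi\sigma^2)^{-p}e^{-r^2/\sigma^2}\big].$$

It is decreasing, and $r^{2p}f(r)$ is bounded by a constant depending only on $p$. We also write $f(\mathbf x)=f(\|\mathbf x\|)$.

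Let $P_0,P_1$ be the distributions of one observation. For finite measures put $H^2(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2$, and abbreviate $H=H(P_0,P_1)$. For fixed small error probabilities, the LRT needs $n_*\asymp H^{-2}$ samples [14].

### B. Review of the MT-GQLRT

An MT-function $u\ge0$ transforms a distribution $P$ into $u\,dP/\mathrm E[u]$. For problem (1), the test of [1] thresholds

$$\sum_{n=1}^Nw_n|\mathbf a^H\mathbf X_n|^2,\qquad w_n=\frac{u(\mathbf X_n)}{\sum_ju(\mathbf X_j)}, \tag{2}$$

where $u(\mathbf x)$ depends only on $\|\mathbf P_{\mathbf a}^\perp\mathbf x\|$ and $\mathbf P_{\mathbf a}^\perp=\mathbf I-\mathbf a\mathbf a^H$. We instead use MT-functions of $\|\mathbf x\|$, under which the noise remains spherical.

## III. The Measure-Transformed Scan Test

### A. The test

On the unit sphere of $\mathbb C^p$, consider the *tubes* and *caps*

$$\{\mathbf u:\|\mathbf P_{\mathbf a}^\perp\mathbf u\|\le\eta\},\qquad\{\mathbf u:\|\mathbf u-e^{2\pi\mathrm ij/N}\mathbf a\|\le\eta\},$$

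where $j=1,\dots,N$ and $\eta=2^{-k/2}$ for an integer $-1\le k\le2\log_2N$. Let $|\Omega|$ denote normalized surface measure. A *box* is a set

$$A=I\times\Omega=\{\mathbf x:\|\mathbf x\|\in I,\ \mathbf x/\|\mathbf x\|\in\Omega\},$$

with $I$ an interval and $\Omega$ a tube or a cap. For any Borel set $A$, define

$$N(A)=\sum_n\mathbb 1_A(\mathbf X_n),\qquad\Lambda(A)=\sum_n\big|\{\mathbf u:\|\mathbf X_n\|\mathbf u\in A\}\big|.$$

For a box, comparing these quantities compares $|\Omega|$ with its empirical probability under the MT-function $\mathbb 1_I(\|\mathbf x\|)$. The decision rule is

$$T=\max_{\text{boxes }A}\Big(\sqrt{N(A)}-\sqrt{\Lambda(A)}\Big)\underset{H_0}{\overset{H_1}{\gtrless}}\sqrt{\log(N^4/\alpha)}. \tag{3}$$

### B. Performance analysis

**Proposition 1** (Constant false alarm rate). *Under any i.i.d. spherical noise with no atom at zero, the size of (3) is at most $\alpha$. The null distribution of $T$ is the same for all such noises whose norm has a continuous distribution. [Proved in Appendix A]*

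To describe the power, define for $s>0$

$$V_{\rm pt}(s)=\sup_{0<t\le s}\frac{F(t)}{\sqrt{1+Nf(s)t^{2p}}},\qquad V_{\rm sp}(s)=\frac1N+\sup_{0<t\le s}\frac{F(t)}{\sqrt{1+Nf(s)s^2t^{2p-2}}},$$

$$\Pi_N(F)=\max\Big\{1,\ \sup_{s>0}V_{\rm pt}(s)/V_{\rm sp}(s)\Big\}. \tag{4}$$

Informally, $V_{\rm pt}$ measures the visibility of a rare signal concentrated at one point of amplitude $s$, and $V_{\rm sp}$ that of a signal spread over an annulus. Their ratio counts the barely visible points that can hide within a barely visible spread signal.

**Theorem 1** (Power for every signal and texture). *Let $\alpha,\beta\in(0,1)$. There are $C,N_0$, depending only on $p,\alpha,\beta$, such that for all $N\ge N_0$, all $F$ and all $\mu$, the test (3) has power at least $1-\beta$ whenever*

$$NH^2\ge\Pi_N(F)(\log N)^C. \tag{5}$$

*Moreover:*

*a) $\Pi_N(F)\le CN^{1/(2p)}$ for every $F$.*

*b) If $\mu$ is supported on at most $K$ points, $\Pi_N(F)$ may be replaced by $K$.*

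*c) If $\mu$ is a mixture of an atom at zero and a density that is a non-increasing function of $|s|$, $\Pi_N(F)$ may be replaced by $1$.*

*[Proved in Appendices B and C]*

Parts b) and c) cover finite constellations and circular Gaussian signals with unknown gain. The test is not told which case holds.

### C. Implementation of the test

Sort the samples by norm, form cumulative counts for each tube and cap, and maximize over intervals of ranks. This takes $O(Np+N^3\log N)$ operations. By Proposition 1, a single simulation with Gaussian noise can replace the conservative threshold in (3).

## IV. The Exact Exponent

We say that $F$ has *indices* $\nu,\lambda\in(0,\infty]$ if

$$\lim_{t\to0}\frac{\log F(t)}{\log t}=2\nu,\qquad\lim_{t\to\infty}\frac{-\log(1-F(t))}{\log t}=\lambda.$$

An index is infinite when the corresponding tail vanishes. Thus $\nu$ describes deep fades of the noise and $\lambda$ describes its impulses. Define

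$$\kappa=\min\left\{\frac{\nu}{p(p-1)},\ \max\Big\{\frac12-\frac\nu p,\ \frac1{2p+\lambda}\Big\}\right\}. \tag{6}$$

**Theorem 2** (Exact exponent). *Fix $p\ge2$, a texture $F$ with indices $\nu,\lambda$, and $\delta>0$.*

*a) For each $\alpha\in(0,1)$, the power of (3) tends to one uniformly over all $\mu$ with $NH^2\ge N^{\kappa+\delta}$.*

*b) For any sequence of tests, which may depend on $F$, there are symmetric, compactly supported distributions $\mu_N$ with $NH^2\ge N^{\kappa-\delta}$ against which the power exceeds the size by at most $o(1)$.*

*[Proved in Appendices D and E]*

In the worst case over signals, the sample size must therefore grow from $n_*$ to $n_*^{1/(1-\kappa)+o(1)}$. At $\nu=(p-1)/2$ we have $\kappa=1/(2p)$, so the exponent in Theorem 1a) is optimal.

## V. Extension to a Known Signal Distribution

**Theorem 3** (Unknown noise alone). *For every $\mu$ there is a test, depending on $\mu$ but not on $F$, whose size is at most $\alpha$ under the noises of Proposition 1. For every $F$ and $N\ge N_0$, its power is at least $1-\beta$ whenever $NH^2\ge(\log N)^C$. The constants depend only on $p,\alpha,\beta$. [Proved in Appendix F]*

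The test adds to (3) certain unions of boxes to which $\mu$ gives similar weight.

## VI. Examples

### A. Standard noise models

| Noise | Exponent $\kappa$ |
|---|---|
| Gaussian or $\epsilon$-contaminated Gaussian | $0$ |
| $t$ with $\lambda$ degrees of freedom | $1/(2p+\lambda)$ |
| $K$ with shape $\nu\le(p-1)/2$ | $\nu/(p(p-1))$ |
| $K$ with $(p-1)/2\le\nu\le p/2$ | $1/2-\nu/p$ |
| $K$ with $\nu\ge p/2$ | $0$ |

### B. Comparison with the MT-GQLRT

No choice of weights in (2) attains these exponents in general. Take standard Gaussian noise and $\epsilon=N^{-1/2}(\log N)^{-2}$. Let $S=\pm\sqrt{2\log(1/\epsilon)}$ with probability $\epsilon/2$ each, and $S=0$ otherwise. The event $|\mathbf a^H\mathbf X|^2>2\log(1/\epsilon)$ has probability $\epsilon^2$ under $H_0$ and at least $\epsilon/2$ under $H_1$. Hence $H^2\asymp\epsilon$.

Given the weights, the null distribution of (2) is log-concave with variance at least $1/N$, so its density is at most $\sqrt N$. Adding the signal changes (2) by $O(\epsilon\log N)=o(N^{-1/2})$ in mean absolute value. The power thus exceeds the size by $o(1)$. The test (2) fails with $n_*^{2-o(1)}$ samples, whereas (3) needs only $n_*$ times a power of $\log n_*$.

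### C. General spherical noise

Theorem 1 cannot extend to all spherical noise. Multiply the standard Gaussian density by $1+\cos(k\|\mathbf x\|)$, normalize, and take $S\sim\mathcal{CN}(0,v)$. As $k\to\infty$, the Hellinger distance from $P_0$ to $\mathcal{CN}(\mathbf 0,\mathbf I)$ tends to a positive constant. By the Riemann–Lebesgue and Scheffé lemmas, $P_1\to\mathcal{CN}(\mathbf 0,\mathbf I+v\mathbf a\mathbf a^H)$ in total variation. For any $N$, small $v$ and large $k$ therefore keep $n_*$ bounded while making the alternative indistinguishable from a Gaussian null.

## VII. Conclusion

In white compound-Gaussian noise, ignorance of the texture costs at most logarithmic factors relative to the LRT. Ignorance of the signal distribution can cost a power of the sample size, and one training-free test attains the optimal worst-case power. The logarithmic factors have not been optimized. For textures without indices, (5) is proved only as a sufficient condition.

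## Appendix

Throughout, $N$ is large, $\ell=\log N$, and $\mathbf a$ is the first coordinate vector. We write $x\lesssim y$ for $x\le C\ell^Cy$. Except in Appendices D and E, the positive constants $c,C$ depend only on $p,\alpha,\beta$. The density of $\sigma\mathbf Z$ given $\sigma$ is $\phi_\sigma$, and $\bar R$ is the average of a measure $R$ over unitary rotations. Put $b(w)=1/N+\sqrt{w/N}$. Considering $w\le1/N$ and $w>1/N$ separately gives

$$y\lesssim b(w)\ \Longrightarrow\ \min(y,y^2/w)\lesssim1/N,\quad\min(1,y/w)\lesssim(1+Nw)^{-1/2}. \tag{7}$$

### A. Proof of Proposition 1, and a reduction

Under $H_0$, given the norms, the directions are independent and uniform. Hence $N(A)$ is a sum of independent Bernoulli variables with total mean $\Lambda(A)$. Chernoff's bound and $y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$ give

$$\Pr\big(\sqrt{N(A)}-\sqrt{\Lambda(A)}\ge\sqrt x\big)\le e^{-x}.$$

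There are at most $N^4$ pairs consisting of a rank interval and an angular set, so a union bound controls the size. With distinct norms, $T$ depends only on the directions listed in order of norm. This proves the proposition. ∎

A sum $Y$ of independent $[0,1]$-valued variables satisfies $\mathrm E(\sqrt Y-\sqrt{\mathrm EY})^2\le1$. Apply this under $H_1$ to $N(A)$ and $\Lambda(A)$, whose means are $NP_1(A)$ and $N\bar P_1(A)$. By Markov's inequality, the power is at least $1-\beta$ unless

$$\sqrt{P_1(A)}-\sqrt{\bar P_1(A)}\lesssim N^{-1/2}\quad\text{for every scanned set }A. \tag{8}$$

We assume (8) in Appendices B, C and F, and bound $NH^2$. We call $P_1(A)-\bar P_1(A)$ the *excess* of $A$. By (8), it is $\lesssim b(\bar P_1(A))$.

### B. An auxiliary lemma

Define $Q(\cdot)=\Pr(\mathbf X\in\cdot,\ \sigma<|S|,\ \sigma\le\|\mathbf X\|)$ under $H_1$.

**Lemma 1.** *Under (8), $H^2(P_1-Q,P_0)\lesssim1/N$, and $Q(A)\lesssim b(P_0(A))$ for every box $A$.*

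*Proof.* We begin with two facts.

First, given $S=s$, $\sigma$ and $\|\mathbf X\|=r$, the direction $\mathbf U$ has density proportional to $\exp(2r\operatorname{Re}(\bar su_1)/\sigma^2)$. The likelihood ratio of $|U_1|$ is therefore proportional to the increasing Bessel function $I_0(\chi|u_1|)$, where $\chi=2r|s|/\sigma^2$. For the tube $\Omega_0=\{|u_1|^2\ge1/2\}$, it follows that

$$\Pr(\mathbf U\in\Omega_0\mid s,\sigma,r)-|\Omega_0|\ge c\min(1,\chi^2). \tag{9}$$

Indeed, the left side is continuous and positive for $\chi>0$, is of order $\chi^2$ at zero, and has a positive limit at infinity.

Second, $\Pr(F(\sigma)\le x)\le x$ implies that every $g$ with values in $[0,1]$ satisfies

$$\mathrm Eg(\sigma)\le1/N+(1+\ell)\sup_tg(t)F(t). \tag{10}$$

Call $r$ *dominant* if $F(r)\ge1/N$ and $F(t)\le16F(r)(t/r)^4$ for all $t\ge r$. Since $p\ge2$, we have $\Pr(\|\mathbf X\|\le2r\mid S,\sigma)\le C\min(1,r^4/\sigma^4)$. For dominant $r$, (10) gives

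$$P_1(\|\mathbf X\|\le2r)\le C\,\mathrm E\min(1,r^4/\sigma^4)\lesssim F(r). \tag{11}$$

Now define

$$v(t)=\mathrm E\min(1,|S|^2/t^2),\qquad m(t)=\mathrm E[S/t;\ |S|\le t],$$

and put $v^*=\sup v\sqrt F$ and $m^*=\sup|m|\sqrt F$.

*Step 1: $v^*\lesssim N^{-1/2}$.* For $s>0$ let $\Psi(s)=\max_{r\ge s}\sqrt{F(r)}\,s^2/r^2$, with smallest maximizer $r(s)$, and let $\Psi(0)=0$. Then $v^*\le\mathrm E\Psi(|S|)$.

If $\Psi(s)\ge N^{-1/2}$, then $r(s)$ is dominant. Divide these amplitudes into $O(\ell)$ groups $G_i$ according to $F(r(s))\in(2^{-i-1},2^{-i}]$. The interval $I_i=\bigcup_{s\in G_i}[0,2r(s)]$ has $P_1(\|\mathbf X\|\in I_i)\lesssim2^{-i}$ by (11).

By (9), every pair $(S,\sigma)$ contributes non-negatively to the excess of $I_i\times\Omega_0$. Given such a pair, $\sigma\le\|\mathbf X\|\le2\max(\sigma,|S|)$ has probability at least $c$. Thus a pair with $|S|=s\in G_i$ and $\sigma\le r(s)$ contributes at least $cs^2/r(s)^2$. Consequently

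$$2^{-i/2}\,\mathrm E[\Psi(|S|);\ |S|\in G_i]\lesssim b(2^{-i})\le2\sqrt{2^{-i}/N}.$$

Multiply by $2^{i/2}$ and sum over the groups.

*Step 2: $m^*\lesssim N^{-1/2}$.* Let $L\ge4$ be a constant, chosen below. We may assume $m^*\ge\max(8Lv^*,2N^{-1/2})$. Choose $r$ with $|m(r)|\sqrt{F(r)}\ge m^*/2$. Then $F(r)\ge1/N$, and

$$|tm(t)-rm(r)|\le Lrv(r)\le r|m(r)|/4\qquad(r/L\le t\le Lr). \tag{12}$$

Taking $t=r/L$ and using the definition of $m^*$ gives $F(r/L)\le8F(r)/L^2$.

For $t>r$, either $t|m(t)|\ge r|m(r)|/2$, or $\mathrm E[|S|;\ r<|S|\le t]\ge r|m(r)|/2$. In both cases

$$\max(|m(t)|,v(t))\ge|m(r)|r^2/(2t^2).$$

Since $v^*\le m^*$, this shows that $r$ is dominant. Also $\mathrm E[|m(\sigma)|;\ \sigma\le t]\le2m^*\sqrt{F(t)}$. Using this at $t=r/L$ and on dyadic blocks above $Lr$ gives

$$\mathrm E\big[|m(\sigma)|\min(1,r^4/\sigma^4);\ \sigma\notin(r/L,Lr]\big]\le Cm^*\sqrt{F(r)}/L. \tag{13}$$

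Take a grid phase $\varphi$ within $\pi/N$ of $\arg m(r)$. The set $A=\{\|\mathbf x\|\le r,\ \operatorname{Re}(e^{-\mathrm i\varphi}x_1)\ge0\}$ is a box, with cap radius $\sqrt2$. For $|s|\le\sigma$, Taylor's theorem gives

$$\frac{\phi_\sigma(\mathbf x-s\mathbf a)}{\phi_\sigma(\mathbf x)}=1+\frac{2\operatorname{Re}(\bar sx_1)}{\sigma^2}+O\Big(\frac{|s|^2}{\sigma^2}e^{3|x_1|/\sigma}\Big). \tag{14}$$

For $|s|>\sigma$ use the small-ball bound preceding (11). The excess of $A$ given $\sigma$ is then

$$g_0(r/\sigma)\operatorname{Re}(e^{-\mathrm i\varphi}m(\sigma))+O\big(v(\sigma)\min(1,r^4/\sigma^4)\big),$$

where $g_0(x)=\mathrm E[|\operatorname{Re}Z_1|;\ \|\mathbf Z\|\le x]\le C\min(1,x^4)$.

The error term has mean $\lesssim\sqrt{F(r)/N}$, by Cauchy–Schwarz, Step 1, (10) and (11). By (12), the main term is non-negative on $(r/L,Lr]$, and $(r/L,r]$ contributes at least $cm^*\sqrt{F(r)}$. Choose $L$ so that the contribution bounded in (13) is less than half of this. Then (8) and (11) give $m^*\sqrt{F(r)}\lesssim\sqrt{F(r)/N}$.

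*Step 3: the Hellinger bound.* When $\|\mathbf x\|<\sigma$, the ratio in (14) is at most $e$ for every $s$. Hence, given $\sigma$, the density of $P_1-Q$ relative to $\phi_\sigma$ is

$$1+O\big((|m(\sigma)|+v(\sigma))e^{3|x_1|/\sigma}\big).$$

Joint convexity of $H^2$ and (10) yield

$$H^2(P_1-Q,P_0)\le C\,\mathrm E[|m(\sigma)|^2+v(\sigma)^2]\lesssim1/N.$$

*Step 4: boxes.* Adding $Q$ to both measures, or averaging over rotations, does not increase $H$. So (8) also holds with $P_0+Q$ in place of $P_1$, and every scanned set satisfies

$$Q(A)-\bar Q(A)\lesssim b\big(P_0(A)+\bar Q(A)\big). \tag{15}$$

Identify an interval $I$ with the corresponding shell. The event defining $Q$ depends only on $(S,\sigma,\|\mathbf X\|)$ and forces $\chi\ge2$. By (9), the left side of (15) is at least $cQ(I)$ for $A=I\times\Omega_0$. Solving the resulting inequality gives $Q(I)\lesssim b(P_0(I))$.

For a general box $A=I\times\Omega$, we obtain $\bar Q(A)=|\Omega|Q(I)\lesssim b(P_0(A))$. Now apply (15) again. ∎

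### C. Proof of Theorem 1

For a measure $R$ with density $q$, put $D(R)=\int\min(q,q^2/f)$. This is at most the mass of $R$. If each point lies in at most $k$ of the supports of the $R_i$, then $D(\sum R_i)\le k\sum D(R_i)$. Lemma 1 gives $H^2\lesssim1/N+D(Q)$.

We repeatedly use the following localization. Given $S=\xi$ and $\sigma\le t<|\xi|$, with probability at least $c$,

$$\|\mathbf X-\xi\mathbf a\|\le t\quad\text{and}\quad\|\mathbf X\|\ge|\xi|. \tag{16}$$

Such an observation is counted by $Q$.

*Step 1: few scales matter.* Apply (16) and Lemma 1 to the narrowest tube, with $I=[0,\infty)$. This gives $\Pr(\sigma\le|S|/N)\lesssim1/N$.

Let $\sigma_i=\min\{t:F(t)\ge2^{-i}\}$ for $1\le i\le\lceil\log_2N\rceil$. An amplitude $s$ outside $\bigcup_i[\sigma_i,N\sigma_i]$ satisfies $F(s)\le1/N+2F(s/N)$. All such amplitudes therefore carry $Q$-mass $\lesssim1/N$.

Cover the remaining amplitudes by $O(\ell^3)$ annuli $s<|\xi|\le(1+1/\ell)s$, with $s$ an integer power of $1+1/\ell$. Discard the events $\sigma\le|S|/N$ and $\|\mathbf Z\|>\ell$. In each annulus, split the textures into blocks $t/2<\sigma\le t$, where $t=2^{-k}s\in[s/N,2s]$. It suffices to bound $D(R)$ for each of the resulting $O(\ell^4)$ pieces $R$ of $Q$.

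For any annulus, with inner radius $s$ and $\mu$-mass $\epsilon$, we have

$$\epsilon F(t)\lesssim b\big(f(s)s^2t^{2p-2}\big)\qquad(0<t\le s). \tag{17}$$

For $t\ge s/N$, use (16) and Lemma 1 with $I=[s,3s]$ and a tube of radius comparable to $t/s$. For smaller $t$, use the bound at $s/N$, which is $\lesssim1/N$. Together with $\epsilon\le1$, (17) gives $N\epsilon V_{\rm sp}(s)\lesssim1$.

*Step 2: pieces with $t>s/\ell^2$.* Such a piece is supported in a centered ball of radius $\lesssim t$. Let $q$ be its density and $\mathbf x$ a point of its support. Because $\|\mathbf Z\|\le\ell$ on the piece, the density of $Q$ is at least $cq(\mathbf x)$ at every $\mathbf x'$ with $\|\mathbf x'-\mathbf x\|\le t/\ell$ and $\|\mathbf x'\|\ge\|\mathbf x\|$.

Lemma 1 for the shell $[\|\mathbf x\|,\|\mathbf x\|+t]$, and monotonicity of $f$, now give

$$q(\mathbf x)t^{2p}\lesssim b\big(f(\mathbf x)t^{2p}\big).$$

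By (7), $\min(q,q^2/f)\lesssim1/(Nt^{2p})$. Hence $D(R)\lesssim1/N$.

*Step 3: pieces with $t\le s/\ell^2$.* If $Nf(s)s^{2p}\le1$, the piece has mass $\lesssim1/N$ by (17). Otherwise we use

$$Nf(s)s^{2p}\ge1/2\ \Longrightarrow\ f\big((1+2/\ell)s\big)\ge cf(s). \tag{18}$$

To see this, note that textures with $s^2/\sigma^2>2\ell$ contribute at most $(2\ell)^pN^{-2}s^{-2p}\le f(s)/2$ to $f(s)$. Every other Gaussian component changes by a bounded factor. Thus $f\ge cf(s)$ on the support of $R$.

Partition the annulus into cells $J$ by a square grid of side $t$. Put

$$m_J=\Pr(S\in J,\ t/2<\sigma\le t),\qquad w=f(s)t^{2p}.$$

The part of $R$ coming from $J$ has mass at most $m_J$ and density at most $Cm_Jt^{-2p}$. These parts overlap at most $C\ell^2$ times, so

$$D(R)\lesssim\sum_Jm_J\min(1,m_J/w). \tag{19}$$

For $\xi\in J$, the event (16) places $\mathbf X$ in one box $A_J$. Its radial interval lies above $s$ and has length $3t$, and its cap has radius at most $Ct/s$. Hence $P_0(A_J)\le Cw$, and Lemma 1 gives $m_J\lesssim b(w)$. By (7), (17) and (19),

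$$ND(R)\lesssim\frac{N\epsilon F(t)}{\sqrt{1+Nw}}\le N\epsilon V_{\rm pt}(s)\lesssim\Pi_N(F).$$

Thus (8) implies $NH^2\lesssim\Pi_N(F)$, which proves the main assertion.

*Step 4: parts a)–c).* Put $x=Nf(s)t^{2p}$ and $\rho=s/t$. Since $x\rho^{2p}\le CN$,

$$\frac{1+x\rho^2}{1+x}\le1+\rho^2\min(1,x)\le1+\rho^2x^{1/p}\le CN^{1/p}.$$

This proves a).

For b), the sum (19) has at most $K$ nonzero terms, each $\lesssim1/N$ by (7).

For c), monotonicity of the signal density gives $\mu(J)\lesssim\epsilon'/\rho^2$, where $\epsilon'$ is the mass of the preceding annulus. Applying (17) and (18) to that annulus yields $m_J\lesssim b(\rho^2w)/\rho^2$. There are at most $C\rho^2$ cells, so (7) and (19) give $D(R)\lesssim1/N$. ∎

### D. Proof of Theorem 2a)

In this appendix and the next, $x\preceq y$ means $x\le N^{o(1)}y$, and $x\approx y$ means $x\preceq y\preceq x$.

As $r\to\infty$, we have $f(r)=r^{-2p-\lambda+o(1)}$, with superpolynomial decay if $\lambda=\infty$. For the upper bound, split at $\sigma=r^{1-\zeta}$. For the lower bound, keep only $r<\sigma\le r^{1+\zeta}$. Then let $\zeta\downarrow0$.

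By Theorem 1, with $\beta$ arbitrary, it suffices to show $\Pi_N(F)\preceq N^\kappa$. Consider $s$ with $V_{\rm pt}(s)\ge4V_{\rm sp}(s)$. Choose $t\le s$ attaining at least half of $V_{\rm pt}(s)$, so that $F(t)\ge1/N$.

If $x=Nf(s)t^{2p}<1$, increase $t$ until $x=1$ or $t=s$. This loses at most a factor $\sqrt2$. The outcome $t=s$ would contradict the choice of $s$, so we may assume $x\ge1$. With $\rho=s/t$, every $t'\le s$ then satisfies

$$\frac{V_{\rm pt}(s)}{V_{\rm sp}(s)}\le C\frac{F(t)}{F(t')}\Big(1+\rho\,(t'/t)^{p-1}\Big). \tag{20}$$

Suppose first that both indices are finite. From $1\le\rho^{2p}\le Nf(s)s^{2p}$ and $F(t)\ge1/N$, the scales $s,t$ lie between fixed powers of $N$, and

$$\rho^{2p}\max(1,s)^\lambda\preceq N.$$

Between fixed powers of $N$ we have $F(y)\approx\min(1,y)^{2\nu}$. Taking $t'=t\rho^{-1/(p-1)}$, the ratio (20) is $\preceq\rho^{2\nu/(p-1)}\preceq N^{\nu/(p(p-1))}$.

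Next take $t'$ to be the point of $[t,s]$ nearest to $1$, and put $\rho_1=t'/t$ and $\rho_2=s/t'\le\max(1,s)$. Then (20) is $\preceq\rho_1^{p-2\nu}\rho_2$, while $\rho_1^{2p}\rho_2^{2p+\lambda}\preceq N$. The exponent is therefore at most $\max\{1/2-\nu/p,\ 1/(2p+\lambda)\}$.

If $\lambda=\infty$, then $\max(1,s)\approx1$, so $\rho_2\approx1$. If $\nu=\infty$, the first bound is not needed, and $F(t)\ge1/N$ forces $\rho_1\approx1$. The same conclusions follow. ∎

### E. Proof of Theorem 2b)

We may assume $\delta$ is small. If $\kappa=0$, use continuity to choose $S=\pm s$ with $NH^2=N^{-\delta}$. Even the LRT then has asymptotically trivial power.

Let $\kappa>0$. Choose $0<k<\kappa$ and $\zeta>0$ with $k-2\zeta>\kappa-\delta$, and put $K=N^k$. We hide about $K$ small discs in the signal plane.

*Step 1: parameters.* There are two cases.

- (i) If $1/2-\nu/p\ge1/(2p+\lambda)$, then $\nu<p/2$. Take $s=1/\ell$ and $h=N^{-1/(2p)}$.
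- (ii) Otherwise $\nu>(p-1)/2$ and $\kappa=1/(2p+\lambda)$. Take $s=N^\kappa$ and a constant $h$ with $F(h)>0$.

In both cases,

$$f(r)\approx1/(Nh^{2p})\qquad(s/4\le r\le2\ell s). \tag{21}$$

Choose $n\asymp(s/h)^2$ points $\xi_i$ with $s/2\le|\xi_i|\le3s/4$, such that the points $\pm\xi_i$ are $5h$-separated. Set

$$\varrho=K/n,\qquad\gamma=N^{-1-\zeta}/F(h).$$

In case (i), $n\approx N^{1/p}$ and $F(h)\approx N^{-\nu/p}$. In case (ii), $n\approx N^{2\kappa}$. Since $k<\kappa\le1/(2p)$, formula (6) provides $0<\theta<\min\{1/2,\nu/(p-1)\}$ such that

$$K/n^\theta\to0,\qquad N(K\gamma)^2\preceq N^{-2\zeta}. \tag{22}$$

Put $d=1/(1-\theta)\in(1,2)$. Then $K\varrho^{d-1}=(K/n^\theta)^d\to0$.

Let $\mu_i$ be uniform on the two discs of radius $h$ centered at $\pm\xi_i$, and let $\mu_0$ be the unit mass at zero. For independent Bernoulli$(\varrho)$ variables $\omega_1,\dots,\omega_n$, define

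$$\mu_\omega=\frac{3\mu_0+\gamma\sum_i\omega_i\mu_i}{3+\gamma|\omega|},\qquad|\omega|=\sum_i\omega_i.$$

*Step 2: separation.* Suppose $K/2\le|\omega|\le2K$. Let $A$ be the union of the balls of radius $2h$ about $\pm\xi_i\mathbf a$ with $\omega_i=1$. By (21), $P_0(A)\preceq K/N$. By (22),

$$P_1(A)-P_0(A)\ge cK\gamma F(h)-K\gamma P_0(A)\ge c'KN^{-1-\zeta}.$$

It follows that $NH^2\succeq KN^{-2\zeta}$, which exceeds $N^{\kappa-\delta}$ for large $N$.

*Step 3: a more informative experiment.* Let $q_i$ be the density of $\mathbf X$ when $S\sim\mu_i$. A Poisson process of intensity $N(3f+\gamma\sum\omega_iq_i)$ has at least $N$ points with probability tending to one. It then supplies $N$ i.i.d. observations with signal distribution $\mu_\omega$. It therefore suffices to show that its mixture over $\omega$ is indistinguishable from the process of intensity $3Nf$.

Delete the signal points with $\sigma\le s$ and $\|\mathbf Z\|>\ell$, whose expected number tends to zero. Split the rest of $q_i$ into $q_i^{(1)},q_i^{(2)},q_i^{(3)}$, according to

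$$\sigma\le h/\ell,\qquad h/\ell<\sigma\le s,\qquad\sigma>s.$$

We give the observer three separate processes, of intensities $N(f+\gamma\sum_i\omega_iq_i^{(j)})$ for $j=1,2,3$. They are independent given $\omega$. Let $\mathrm E_0$ denote expectation when $\omega=0$.

*Step 4: the first process.* The $q_i^{(1)}$ have disjoint supports. The likelihood ratio is thus $\prod_iL_i^{\omega_i}$, with the $L_i$ independent and of mean one under the null.

Given $\sigma$, the density of $\mathbf X$ is at most $h^{-2}\sigma^{2-2p}$. Since $(p-1)\theta<\nu$, Minkowski's inequality gives

$$\|q_i^{(1)}\|_d\le\mathrm E\big[(h^2\sigma^{2p-2})^{-\theta};\ \sigma\le h\big]\preceq h^{-2p\theta}F(h).$$

The exponential formula for Poisson processes, the inequality $(1+y)^d-1-dy\le y^d$, and (21) yield

$$\log\mathrm E_0L_i^d\le N\gamma^d\int(q_i^{(1)})^df^{1-d}\preceq(N\gamma F(h))^d=N^{-\zeta d}.$$

Hence $\mathrm E_0L_i^d\le2$ for large $N$. For $\tilde L_i=L_i\mathbb 1\{L_i\le1/\varrho\}$, this implies

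$$\mathrm E_0\tilde L_i\ge1-2\varrho^{d-1},\qquad\mathrm E_0\tilde L_i^2\le2\varrho^{d-2}. \tag{23}$$

*Step 5: the other two processes.* Their joint likelihood ratio $M_\omega$ satisfies $\mathrm E_0[M_\omega M_{\omega'}]=\exp(\omega^T\Gamma\omega')$, where

$$\Gamma_{ij}=N\gamma^2\int\frac{q_i^{(2)}q_j^{(2)}+q_i^{(3)}q_j^{(3)}}f.$$

Cauchy–Schwarz and $\int\phi_\sigma(\cdot-\xi\mathbf a)^2/\phi_\sigma=e^{2|\xi|^2/\sigma^2}$ give $\int(q_i^{(3)})^2/f\le e^2$.

Let $\tau$ be the larger of two independent textures, so that $\Pr(\tau\le t)=F(t)^2$. Gaussian convolution, and the bound $h^{-2}$ on the density of $\sum_{j\ge1}\mu_j$, give

$$\int q_i^{(2)}q_j^{(2)}\le\mathrm E[\tau^{-2p};\ h/\ell<\tau\le s]\preceq F(h)^2h^{-2p},$$

$$\sum_j\int q_i^{(2)}q_j^{(2)}\le h^{-2}\,\mathrm E[\tau^{2-2p};\ h/\ell<\tau\le s]\preceq F(h)^2h^{-2p}+\frac n{Nh^{2p}}.$$

In case (i), the last bounds follow by dyadic summation from $F(t)\approx t^{2\nu}$ and $\nu<p/2$. In case (ii), they follow from $\tau>h/\ell$. By (21) and (22),

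$$\max_{i,j}\Gamma_{ij}\preceq N^{-2\zeta},\qquad K\varrho\max_i\sum_j\Gamma_{ij}\preceq N^{-2\zeta}K^2/n+N(K\gamma)^2\preceq N^{-2\zeta}. \tag{24}$$

*Step 6: the truncated second moment.* Let

$$\mathcal G=\{K/2\le|\omega|\le2K,\ \max_j(\Gamma\omega)_j\le1\}.$$

Chernoff's bound and (24) give $\Pr(\mathcal G)\to1$. Define $\tilde L=\mathrm E_\omega[\mathbb 1_{\mathcal G}M_\omega\prod_i\tilde L_i^{\omega_i}]$. By (23),

$$\mathrm E_0\tilde L\ge\Pr(\mathcal G)-2K\varrho^{d-1}\to1.$$

Expand $\tilde L^2$ using an independent copy $\omega'$, drop the restriction on $\omega'$, and average over it:

$$\begin{aligned}\mathrm E_0\tilde L^2&\le\mathrm E_\omega\Big[\mathbb 1_{\mathcal G}\prod_j\Big(1-\varrho+\varrho(2\varrho^{d-2})^{\omega_j}e^{(\Gamma\omega)_j}\Big)\Big]\\&\le\exp\Big(4eK\varrho^{d-1}+4K\varrho\max_i\sum_j\Gamma_{ij}\Big)\to1.\end{aligned}$$

Thus $\tilde L\to1$ in $L^2$. The full mixture likelihood ratio dominates $\tilde L$ and has mean one, so it tends to one in $L^1$. The power of any test, averaged over $\omega\in\mathcal G$, therefore equals its size plus $o(1)$. With Step 2, this proves the claim. ∎

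### F. Proof of Theorem 3

Consider each annulus of Appendix C with $\mu$-mass greater than $1/N$, each $t=2^{-k}s\in[s/N,s/\ell^2]$, and each integer $0\le i\le3\log_2N$. Let $\mathcal J$ be the collection of cells with $\mu(J)\in(2^{-i-1},2^{-i}]$, and add the set $A=\bigcup_{J\in\mathcal J}A_J$ to the scan.

These sets do not depend on $F$, and there are at most $N^4$ of them. Replacing $N^4$ by $2N^4$ in the threshold therefore preserves the size. Assume (8) for the enlarged family.

Write $K=|\mathcal J|$, $w=f(s)t^{2p}$ and $z=(t/s)^{2p-1}$. Since $K\le C(s/t)^2$, we have $Kz\le C$. Each $A_J$ has angular measure at most $Cz$ and lies in a shell of $P_0$-mass at most $Cw/z$. Lemma 1 gives

$$\bar Q(A)\lesssim Kz\,b(w/z)\le Cb(Kw).$$

Also $P_0(A)\le CKw$. By (15) and (16),

$$\sum_{J\in\mathcal J}m_J\le CQ(A)\lesssim b(Kw).$$

Because $S$ and $\sigma$ are independent, these $m_J$ agree within a factor of two. By (7), their contribution to (19) is $\lesssim1/N$.

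Each piece has $O(\ell)$ such collections. Its omitted cells have total mass $O(1/N)$, as does any piece in an omitted annulus. All other pieces were already shown in Appendix C to contribute $\lesssim1/N$. Hence $NH^2\lesssim1$. ∎
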